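\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Moments and tails of hitting times of diffusions]{Universal estimates of moments and tails of hitting times of one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give two-sided estimates, with universal constants, of the moments and tails of an almost surely finite hitting time of an arbitrary regular one-dimensional diffusion without killing. The estimates are explicit in the scale function and the speed measure. They cover ordinary moments of all positive orders, central moments of all orders $p\ge1$ when the mean is finite, and both tails. In the tail estimates the constants also rescale the argument, and the left tail near zero is estimated on the logarithmic scale. This extends the results of Bednorz and \L ochowski on Bessel processes. Moments of order $p\ge 1$ and absolute deviations are also estimated for integrals of sign-changing functions along the path.
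\end{abstract}

\maketitle

\noindent\textbf{Keywords:} diffusion, hitting time, speed measure, moments, tails, Bessel process.\\
\textbf{MSC 2020 Classification:} 60J60, 60G40, 60J55, 60E15.

\section{Introduction}

Consider a regular diffusion $X_t$, $t\ge0$, on an interval, without killing. Denote by $S$ its scale function and by $m_X$ its speed measure, normalised so that the generator is $\frac{d}{dm_X}\frac{d}{dS}$. Fix two distinct points $x_0$, $c$ of the state space, start the process at $x_0$, and suppose that
\[
\tau^c:=\inf\{t\ge0:X_t=c\}
\]
is almost surely finite. We ask whether the moments and tails of $\tau^c$ can be read off from $S$ and $m_X$ up to constants which depend on nothing, not even on the diffusion. Throughout, $a\lesssim b$ means that $a\le Cb$ with such a universal constant $C$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

Under assumptions ensuring a discrete spectrum, Kent \cite{Ken80} wrote $\tau^c$ as a series $\sum a_n\kappa_n\theta_n$, with standard exponential $\theta_n$ and $0$-$1$ valued $\kappa_n$, all independent. The laws of the summands are called elementary mixtures of exponential distributions. Yamazato \cite{Yam90} later described all possible laws of hitting times. Bednorz and \L ochowski \cite{BL23} used Kent's series to obtain estimates with universal constants for Bessel processes of index $\nu>-1$ started below $c$. They determined $\|\tau^c\|_p$ and $\|\tau^c-\E\tau^c\|_p$ for $p\ge2$. Up to a rescaling of $t$, they also determined $\P(\tau^c\ge t)$ for $t$ above a large multiple of the mean, and the logarithm of $\P(\tau^c\le t)$ for $t$ below a small multiple of it. Their treatment of moments and right tails relies on two special features of the Bessel case: the $\kappa_n$ are identically distributed, and the $a_n$ come from the well understood zeros of $J_\nu$. The moment inequalities of \cite{HMO97} do not need the first feature, but for a general diffusion they lead to expressions in two infinite sequences of unknown eigenvalues.

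In terms of $S$ and $m_X$, Kac's formula gives the $n$th moment as an $n$-fold integral. Loukianova, Loukianov and Song \cite{LLS09} located the threshold of exponential integrability of $\tau^c$ within a factor $4$, and polynomial moments were bounded in \cite{LLL09} under power-type conditions on the coefficients. Sharp estimates of densities of Bessel hitting times, with constants depending on the index, can be found in \cite{BMR13,Ser17}.

We answer the above question for every diffusion. Put $r=|S(x_0)-S(c)|$. Restrict $m_X$ to the open side of $c$ which contains $x_0$, and let $m$ be its image under $x\mapsto|S(x)-S(c)|$. Define
\[
h(u)=\frac1u\int_{(0,u)}v^2\,m(dv),\qquad h^*(u)=\sup_{z\le u}h(z).
\]
Theorem \ref{thm:moments}, together with Remark \ref{rem:hstar}, shows that for all $p\ge1$
\begin{align*}
\|\tau^c\|_p&\asymp\int_0^r h(u)\frac{du}{u}+p\Big(\int_r^\infty h^*(u)^p\,\frac{r\,du}{u^2}\Big)^{1/p},\\
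\|\tau^c-\E\tau^c\|_p&\asymp\Big(p\int_0^r h(u)^2\frac{du}{u}\Big)^{1/2}+p\Big(\int_r^\infty h^*(u)^p\,\frac{r\,du}{u^2}\Big)^{1/p},
\end{align*}
where the second line assumes $\E\tau^c<\infty$. Theorem \ref{thm:tails} gives matching bounds for deviations of every size to the right of an explicit centre, with no moment assumption. Theorem \ref{thm:left} treats the left tail near zero and, when the mean is finite, at every distance from the mean. Neither regularity of $m$ nor discreteness of the spectrum is required. Moments of order $p\ge1$ and absolute deviations are estimated also for $\int_0^{\tau^c}f(X_t)\,dt$, where $f$ may change sign and is subject only to a local integrability condition. For Bessel processes we recover the moment estimates of \cite{BL23} and obtain their counterparts for $x_0>c$. As in \cite{BL23}, our tail bounds match only after the argument is rescaled, so for a fixed index they do not replace those of \cite{BMR13,Ser17}.

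The proof conditions on the farthest point visited before $\tau^c$. Decomposing a path at its extreme is an idea of Williams \cite{Wil74}, and the resulting formula for the Laplace transform is classical for positive functionals, cf.\ \cite{PY96}. The conditional law is a convolution of elementary mixtures in which every mixture is accompanied by a true exponential variable of the same scale. Its tails therefore have the form known for sums of symmetric exponential variables \cite{GK95}, and depend only on the trace and two norms of one integral operator. Norm estimates for such operators are known from \cite{Muc72,AJPR02,MV02}; we include the short proofs.

The paper is arranged as follows. In Section \ref{sec:right} we pass to Brownian motion (Subsection \ref{sub:red}), identify the conditional law (Subsection \ref{sub:law}), and then prove the main theorems and apply them to Bessel processes (Subsection \ref{sub:main}). Section \ref{sec:left} deals with left tails. The short Section \ref{sec:exit} transfers the estimates to exit times from intervals.

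\section{Estimates of moments and right tails of hitting times}\label{sec:right}

\subsection{Reduction to Brownian motion}\label{sub:red}

Let $B$ be a standard Brownian motion started at $r>0$, let $T_u$ be its hitting time of $u$, and put $T=T_0$. We normalise the local times $L_t^v$ so that $(B_t-v)_+-L_t^v$ is a martingale. Then $\int_0^tg(B_s)\,ds=2\int g(v)L^v_t\,dv$, and $\E L_T^v=\min(v,r)$ for $v>0$. The maximum
\[
R=\max_{t\le T}B_t\qquad\text{satisfies}\qquad \P(R>u)=r/u,\quad u\ge r.
\]
Hence, for every Borel $g\ge0$,
\begin{equation}\label{eq:pareto}
\E[g(xR);\,xR>r]=x\,\E g(R),\qquad 0<x\le1 .
\end{equation}

From now on $m$ is any real, possibly signed, Radon measure on $(0,\infty)$ such that
\begin{equation}\label{eq:ass}
\int_{(0,u)}v\,|m|(dv)<\infty\qquad\text{for all }u>0 .
\end{equation}
We study the variable
\[
Y=\int_{(0,\infty)}L_T^v\,m(dv).
\]
The integral converges absolutely a.s., by \eqref{eq:ass} and because $L_T^v=0$ for $v>R$.

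By the It\^o--McKean theorem \cite[Chapter 5]{IM65}, $S(X)$ is a Brownian motion time-changed by the inverse of the integral of its local times against the speed measure. So for $r$ and $m$ as in the Introduction, \eqref{eq:ass} holds and $\tau^c$ has the law of $Y$. A reflecting end-point corresponds to a measure $m$ with bounded support. If $m_X$ is replaced by $f\,m_X$ and \eqref{eq:ass} holds, then $Y$ has the law of $\int_0^{\tau^c}f(X_t)\,dt$. Atomic measures $m$ give the same functionals of birth and death chains.

The estimates will involve the functions
\begin{gather*}
q(u)=\int_{(0,u)}v^2\,m(dv),\qquad h(u)=\frac{q(u)}u,\qquad
A(u)=\sup_{0<y\le u}\Big(\frac1y\int_0^yh(z)^2dz\Big)^{1/2},\\
M(u)=\int_0^uh(z)\frac{dz}z=\int_{(0,u)}v\Big(1-\frac vu\Big)m(dv),\qquad
V(u)=\Big(\int_0^uh(z)^2\frac{dz}z\Big)^{1/2}.
\end{gather*}
They are finite, since $|h(u)|$ and $\int_0^u|h(z)|\,dz/z$ are at most the integral in \eqref{eq:ass}. We also put
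\[
H_p=\|A(R)\|_p=\Big(\int_r^\infty A(u)^p\,\frac{r\,du}{u^2}\Big)^{1/p}\in[0,\infty],
\]
and we agree that $e^{-t/0}=0$ for $t>0$.

\begin{remark}\label{rem:hstar}
Suppose that $m\ge0$. Then $h(z)\ge yh(y)/z$ for $z\ge y$, and integrating the square over $(y,2y)$ gives $A(2y)\ge h(y)/2$. Thus
\begin{equation}\label{eq:hstar}
A(u)\le h^*(u)\le2A(2u).
\end{equation}
By \eqref{eq:pareto}, $\E g(2R)\le2\E g(R)$ for $g\ge0$. So $H_p\asymp\|h^*(R)\|_p$ for $p\ge1$, and $A$ may be replaced by $h^*$ in Theorems \ref{thm:tails} and \ref{thm:moments} at the cost of changing the constants.
\end{remark}

\subsection{The conditional law as a convolution of elementary mixtures}\label{sub:law}

Fix $u>0$ and let $\mathcal H_u=L^2((0,u),z^{-2}dz)$. For $0<v<u$ the function $\phi_v=v\one_{(v,u)}$ has squared norm $v(1-v/u)$. By \eqref{eq:ass}, the integral
\[
K_u=\int_{(0,u)}\langle\,\cdot\,,\phi_v\rangle\phi_v\;m(dv)
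\]
converges in the trace norm. The operator $K_u$ is self-adjoint, and its kernel with respect to $z^{-2}dz$ is $q(\min(y,z))$. In particular, $K_r$ is the compression of $K_u$ to $\mathcal H_r$ when $r<u$.

\begin{lemma}\label{lem:det}
For $s\in\mathbb C$, the function $\psi_s(u)=u\det(I+sK_u)$ satisfies
\begin{equation}\label{eq:volterra}
\psi_s(u)=u+s\int_{(0,u)}(u-v)\psi_s(v)\,m(dv),
\end{equation}
and $\psi_s(u)/u\to1$ as $u\to0$.
\end{lemma}

\begin{proof}
We use the expansion $\det(I+sK_u)=\sum_{n\ge0}s^n\tr(\wedge^nK_u)$, see \cite[Chapter 3]{Sim05}. By multilinearity,
\[
\tr(\wedge^nK_u)=\frac1{n!}\int_{(0,u)^n}\det\big[\langle\phi_{v_i},\phi_{v_j}\rangle\big]_{i,j\le n}\,m(dv_1)\cdots m(dv_n).
\]
The Gram determinant is symmetric in the $v_i$ and vanishes when two of them coincide. For $v_1<\dots<v_n<v_{n+1}=u$, passing to the orthogonal functions $\one_{(v_i,v_{i+1})}$ shows that it equals
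\[
\prod_{i=1}^nv_i^2\Big(\frac1{v_i}-\frac1{v_{i+1}}\Big)=\frac{v_1}u\prod_{i=1}^n(v_{i+1}-v_i).
\]
Therefore
\[
\psi_s(u)=u+\sum_{n\ge1}s^n\int_{0<v_1<\dots<v_n<u}v_1(v_2-v_1)\cdots(u-v_n)\,m(dv_1)\cdots m(dv_n).
\]
With $|s|$ and $|m|$ in place of $s$ and $m$, the $n$th term is at most $u\big(|s|\int_{(0,u)}v\,|m|(dv)\big)^n/n!$. This gives the limit at $0$. It also allows us to integrate over $v_n$ last, which gives \eqref{eq:volterra}.
\end{proof}

Let $u>r$ and let $(a_n)$ be the non-zero eigenvalues of $K_u$, with multiplicities. By the min-max principle, the $k$th largest positive eigenvalue of $K_r$ is at most that of $K_u$, and the same holds for $-K_r$ and $-K_u$. So there are $\alpha_n\in[0,1]$ such that the non-zero eigenvalues of $K_r$ are the non-zero numbers among the $\alpha_na_n$.

\begin{proposition}\label{prop:law}
Conditionally on $R=u$, the variable $Y$ has the law of
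\begin{equation}\label{eq:series}
Z=\sum_na_n(\theta_n+\kappa_n\theta_n'),
\end{equation}
where $\theta_n,\theta_n'$ are standard exponential, $\P(\kappa_n=0)=1-\P(\kappa_n=1)=\alpha_n$, and all these variables are independent. Its conditional mean is $2M(u)-M(r)$.
\end{proposition}

\begin{proof}
Let $s$ be purely imaginary and write $\psi=\psi_s$. The eigenvalues of $K_z$ are real, so $|\psi(z)|\ge z$. By Lemma \ref{lem:det}, $\psi$ is continuous and $\psi''=s\psi\,m$ in the sense of distributions. Fix $u>r$ and put
\[
\chi(z)=\psi(z)\int_z^u\frac{dy}{\psi(y)^2}.
\]
Then $\chi'=\psi'\int_z^u\psi^{-2}-1/\psi$, and a second differentiation gives $\chi''=s\chi\,m$. Moreover $\chi(u)=0$ and $\chi(0+)=1$.

The process $Y_t=\int L_t^v\,m(dv)$, $t\le T$, is continuous and of finite variation. Let $0<\varepsilon<r$. By the It\^o--Tanaka formula, $\chi(B_t)-s\int_0^t\chi(B)\,dY$ is a local martingale up to time $T_\varepsilon\wedge T_u$. Hence $\chi(B_t)e^{-sY_t}$, stopped at this time, is a bounded martingale, and
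\[
\chi(r)=\chi(\varepsilon)\,\E\big[e^{-sY_{T_\varepsilon}};\,T_\varepsilon<T_u\big].
\]
Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:joint}
\E[e^{-sY};\,R<u]=\psi(r)\int_r^u\frac{dz}{\psi(z)^2}=\int_r^u\frac{\det(I+sK_r)}{\det(I+sK_z)^2}\,\frac{r\,dz}{z^2}.
\end{equation}
On the other hand, the series \eqref{eq:series} satisfies
\[
\E e^{-sZ}=\prod_n\frac1{1+sa_n}\Big(\alpha_n+\frac{1-\alpha_n}{1+sa_n}\Big)=\prod_n\frac{1+s\alpha_na_n}{(1+sa_n)^2}=\frac{\det(I+sK_r)}{\det(I+sK_u)^2}.
\]
This is continuous in $u$, so the laws of the series form a measurable kernel. As $r\,dz/z^2$ is the law of $R$, the first claim follows from \eqref{eq:joint} and the uniqueness of Fourier transforms. Finally $\E Z=2\tr K_u-\tr K_r$, and $\tr K_u=\int\|\phi_v\|^2m(dv)=M(u)$.
\end{proof}

\subsection{Universal estimates of tails and moments}\label{sub:main}

\subsubsection{Auxiliary lemmas}
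We first estimate two norms of $K_u$, and then show that they govern the deviations of the series \eqref{eq:series}.

\begin{lemma}\label{lem:norms}
For every $u>0$,
\[
V(u/2)^2\le\tr K_u^2\le2V(u)^2,\qquad \frac{A(u/2)}{\sqrt2}\le\|K_u\|\le4A(u).
\]
\end{lemma}

\begin{proof}
The first pair of inequalities follows from
\[
\tr K_u^2=\int_0^u\!\!\int_0^uq(\min(y,z))^2\frac{dy\,dz}{y^2z^2}=2\int_0^uh(y)^2\Big(1-\frac yu\Big)\frac{dy}y .
\]
Let $y\le u/2$ and $g=\one_{(y,2y)}$. Then $\|g\|^2=1/(2y)$, and $K_ug=q/(2y)$ on $(0,y)$. Hence $\|K_u\|^2\ge\frac1{2y}\int_0^yh^2$, which gives the lower bound for the norm.

For the upper bound write $K_u=U+U^*$, where $Ug(y)=q(y)\int_y^ug(z)z^{-2}dz$. By the Cauchy--Schwarz inequality,
\[
\Big|\int_y^ug(z)z^{-2}dz\Big|^2\le2y^{-1/2}\int_y^u|g(z)|^2z^{-5/2}dz .
\]
Since $\int_0^yh^2\le yA(u)^2$ for $y\le u$, integration by parts gives $\int_0^zh(y)^2y^{-1/2}dy\le2A(u)^2z^{1/2}$ for $z\le u$. Thus
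\[
\|Ug\|^2\le2\int_0^u|g(z)|^2z^{-5/2}\int_0^zh(y)^2y^{-1/2}dy\,dz\le4A(u)^2\|g\|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:series}
Let $Z$ be as in \eqref{eq:series}, with any summable real sequence $(a_n)$ and any $\alpha_n\in[0,1]$. Put $a=\max|a_n|$ and $\sigma^2=\sum a_n^2$. For all $t>0$ and $b\in\R$,
\begin{align}
\P(|Z-\E Z|>t)&\le2\exp\Big(-\min\Big\{\frac{t^2}{8\sigma^2},\frac t{4a}\Big\}\Big),\label{eq:Zup}\\
\P(|Z-b|>t)&\gtrsim e^{-(24t)^2/\sigma^2}+e^{-2t/a}+\one_{\{|\E Z-b|>t\}}.\label{eq:Zlow}
\end{align}
If all $a_n\ge0$ and $b\le\E Z$, then \eqref{eq:Zlow} holds with $\P(Z-b>t)$ on the left.
\end{lemma}

\begin{proof}
The case $Z=0$ is trivial. Changing the signs of $Z$ and $b$ if necessary, we assume that $a_1=a>0$. Put $W=Z-\E Z$ and $\varphi(x)=-x-\log(1-x)$. For $|\lambda|\le1/(2a)$,
\[
\log\E e^{\lambda W}=\sum_n\big(2\varphi(\lambda a_n)-\varphi(\lambda\alpha_na_n)\big).
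\]
For $|x|\le1/2$ we have $0\le\varphi(\alpha_nx)\le\varphi(x)$ and $x^2/3\le\varphi(x)\le x^2$. Hence
\begin{equation}\label{eq:mgf}
\lambda^2\sigma^2/3\le\log\E e^{\lambda W}\le2\lambda^2\sigma^2,\qquad|\lambda|\le1/(2a).
\end{equation}
Chernoff's bound with $|\lambda|=\min\{t/(4\sigma^2),1/(2a)\}$ proves \eqref{eq:Zup}.

The variable $\theta_n+\kappa_n\theta_n'$ has the log-concave density $(\alpha_n+(1-\alpha_n)x)e^{-x}$, $x>0$. Log-concavity is preserved by convolutions and weak limits, so every subseries of \eqref{eq:series} is log-concave or constant. Gr\"unbaum's inequality \cite[Lemma 2.2.6]{BGVV14} says that such a variable $\xi$ satisfies $\P(\xi\ge\E\xi)\ge1/e$. Applying it to the sum over $n\ge2$, we get
\begin{equation}\label{eq:exp}
\P(W>t)\ge e^{-1}\P(\theta_1>2+t/a)=e^{-3-t/a}.
\end{equation}

Next put $k=2+3t/\sigma$ and $\lambda=k/\sigma$. Suppose that $\lambda\le1/(4a)$. By the Paley--Zygmund inequality and \eqref{eq:mgf}, the event $\{e^{\lambda W}\ge\frac12\E e^{\lambda W}\}$ has probability at least $\frac14e^{-8k^2}$. On this event $W\ge\sigma(k/3-(\log2)/k)>t$. If instead $\lambda>1/(4a)$, then $t/a<4kt/\sigma\le8k^2$, and we use \eqref{eq:exp}. In both cases
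\begin{equation}\label{eq:gauss}
\P(W>t)\ge e^{-3-8k^2}\gtrsim e^{-144t^2/\sigma^2}.
\end{equation}

If $|\E Z-b|\le t$, then $\P(Z-b>t)\ge\P(W>2t)$, and we apply \eqref{eq:exp} and \eqref{eq:gauss}. If $\E Z-b>t$, then $\P(Z-b>t)\ge\P(W\ge0)\ge1/e$. If $\E Z-b<-t$, then likewise $\P(Z-b<-t)\ge1/e$. This proves \eqref{eq:Zlow} and its one-sided version.
\end{proof}

\subsubsection{Estimates for general diffusions}
For $t>0$ define
\begin{equation}\label{eq:F}
F(t)=e^{-t^2/V(r)^2}+\int_r^\infty e^{-t/A(u)}\,\frac{r\,du}{u^2}+\int_r^\infty\one_{\{|M(u)-M(r)|>t\}}\frac{r\,du}{u^2}.
\end{equation}
For a hitting time the three terms describe three ways of being late: Gaussian fluctuations on the way to the target, a long stay in one trap, and a journey to a remote point.

\begin{theorem}\label{thm:tails}
There is a universal constant $\gamma>0$ such that for every $m$ satisfying \eqref{eq:ass} and all $r,t>0$,
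\[
\gamma F(24t)\le\P\big(|Y-M(r)|>t\big)\le4F(t/34).
\]
If $m\ge0$, in particular if $Y=\tau^c$, the same bounds hold for $\P(Y>M(r)+t)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:law}, Lemma \ref{lem:series} applies conditionally on $R=u$, with $a=\|K_u\|$ and $\sigma^2=\tr K_u^2$.

\emph{Lower bound.} For $u>2r$, Lemma \ref{lem:norms} gives $\sigma\ge V(r)$ and $a\ge A(u/2)/\sqrt2$. Integrating \eqref{eq:Zlow} and using \eqref{eq:pareto} with $x=1/2$, we get, for every $b\in\R$,
\begin{equation}\label{eq:anyb}
\P(|Y-b|>t)\gtrsim e^{-(24t)^2/V(r)^2}+\E e^{-24t/A(R)}+\P\big(|2M(R)-M(r)-b|>t\big).
\end{equation}
For $b=M(r)$ the right side is at least $F(24t)$. If $m\ge0$, then $K_u\ge0$ and $M(r)\le2M(u)-M(r)$, so the one-sided version of \eqref{eq:Zlow} may be used.

\emph{Upper bound.} For $j=1,2$ we have $\int_0^z|h|^j\le zA(z)^j$. Integration by parts therefore gives
\begin{equation}\label{eq:parts}
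\int_r^u|h(z)|^j\frac{dz}z\le A(u)^j+\int_r^uA(z)^j\frac{dz}z,\qquad u\ge r.
\end{equation}
We may assume that $m\neq0$, so that $\varepsilon:=\E e^{-t/A(R)}>0$. Since $A$ is non-decreasing, $\frac rze^{-t/A(z)}\le\varepsilon$ for $z\ge r$. Put $l(z)=\log\frac r{\varepsilon z}$. Then
\[
A(z)\le t/l(z)\qquad\text{whenever }z\ge r\text{ and }l(z)>0 .
\]
Let $r<u\le r/(e\varepsilon)$, so that $l=l(u)\ge1$. By \eqref{eq:parts},
\[
V(u)^2-V(r)^2\le\frac{t^2}{l^2}+t^2\int_l^\infty\frac{dx}{x^2}\le\frac{2t^2}l .
\]
Lemma \ref{lem:norms} now gives $\sigma^2\le\max\{4V(r)^2,8t^2/l\}$ and $a\le4t/l$. Write $W=Y-(2M(R)-M(r))$. By \eqref{eq:Zup},
\[
\P(|W|>32t\mid R=u)\le2e^{-t^2/V(r)^2}+2e^{-2l}=2e^{-t^2/V(r)^2}+2(\varepsilon u/r)^2 .
\]
We integrate this over $r<u\le r/(e\varepsilon)$, a range which may be empty, and add the probability $\P(R>r/(e\varepsilon))\le e\varepsilon$. The result is
\[
\P(|W|>32t)\le2e^{-t^2/V(r)^2}+(2/e+e)\varepsilon .
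\]
As $Y-M(r)=W+2(M(R)-M(r))$, it follows that $\P(|Y-M(r)|>34t)\le4F(t)$.
\end{proof}

For $m\ge0$ we have $0\le M(r)\le\E Y$, and Theorem \ref{thm:tails} gives $\gamma F(24t)\le\P(Y>t)\le4F(t/68)$ for $t\ge2M(r)$. This is the form in which the right tail is estimated in \cite{BL23}.

\begin{theorem}\label{thm:moments}
Let $r>0$ and let $m$ satisfy \eqref{eq:ass}. The following estimates hold, the two sides of each being finite or infinite together.
\begin{itemize}
\item For all $p\ge1$ and $b\in\R$,
\begin{equation}\label{eq:momb}
\|Y-b\|_p\asymp|M(r)-b|+\sqrt p\,V(r)+pH_p .
\end{equation}
\item If $Y$ is integrable, that is if $H_1<\infty$, then for all $p\ge1$
\begin{equation}\label{eq:central}
\|Y-\E Y\|_p\asymp\sqrt p\,V(r)+pH_p .
\end{equation}
\item If $m\ge0$, in particular if $Y=\tau^c$, then
\begin{equation}\label{eq:ordinary}
\|Y\|_p\asymp M(r)+pH_p\quad\text{for }p\ge1,\qquad
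\|Y\|_p\asymp\Big(\int_r^\infty M(u)^p\frac{r\,du}{u^2}\Big)^{1/p}\quad\text{for }0<p\le1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Let $p\ge1$. We have
\[
\int_0^\infty pt^{p-1}F(t)\,dt=\Gamma(1+p/2)V(r)^p+\Gamma(1+p)H_p^p+\E|M(R)-M(r)|^p .
\]
To bound the last term, note that \eqref{eq:parts} gives
\[
|M(R)-M(r)|\le A(R)+\int_0^1A(xR)\one_{\{xR>r\}}\frac{dx}x .
\]
By Minkowski's inequality and \eqref{eq:pareto},
\[
\|M(R)-M(r)\|_p\le H_p+H_p\int_0^1x^{1/p-1}dx=(1+p)H_p .
\]
Theorem \ref{thm:tails} and Stirling's formula thus yield
\begin{equation}\label{eq:momM}
\|Y-M(r)\|_p\lesssim\sqrt p\,V(r)+pH_p ,
\end{equation}
which implies the upper bound in \eqref{eq:momb}. Integrating \eqref{eq:anyb} against $pt^{p-1}dt$ gives $\|Y-b\|_p\gtrsim\sqrt p\,V(r)+pH_p$. Together with \eqref{eq:momM} this also gives
\[
|M(r)-b|\le\|Y-b\|_p+\|Y-M(r)\|_p\lesssim\|Y-b\|_p ,
\]
and \eqref{eq:momb} is proved. Since $|\E Y-M(r)|\le\|Y-M(r)\|_p$, estimate \eqref{eq:central} follows from \eqref{eq:momb} and \eqref{eq:momM}.

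Now let $m\ge0$. By \eqref{eq:hstar} and the inequalities $H_p\ge H_1\ge A(2r)/2$,
\[
V(r)^2\le h^*(r)M(r)\le4H_pM(r).
\]
If $H_p<\infty$, this gives $\sqrt p\,V(r)\le M(r)+pH_p$, which is trivially true otherwise. So \eqref{eq:momb} with $b=0$ gives the first part of \eqref{eq:ordinary}.

Finally let $0<p\le1$. In \eqref{eq:series} the $a_n$ are positive and sum to $M(u)$. By the concavity of $x^p$,
\[
M(u)^p\,\E\theta_1^p\le\E\Big(\sum_na_n\theta_n\Big)^p\le\E Z^p\le(\E Z)^p\le(2M(u))^p .
\]
Since $\|\theta_1\|_p\ge\exp(\E\log\theta_1)>1/2$, integration over $u$ completes the proof.
\end{proof}

Comparing these formulas with their cases $p=1$ and $p=2$, and using that $H_p$ increases with $p$, we also get
\begin{equation}\label{eq:meanvar}
\begin{aligned}
\|Y\|_p&\asymp\E Y+pH_p&&\text{if }m\ge0,\ p\ge1,\\
\|Y-\E Y\|_p&\asymp\sqrt{p\Var Y}+pH_p&&\text{if }H_1<\infty,\ p\ge2 .
\end{aligned}
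\end{equation}

\begin{remark}
The third term of \eqref{eq:F} does not affect the moments of order $p\ge1$, but it cannot be left out of Theorem \ref{thm:tails}, even for $m\ge0$. Take $r=1$ and $m=\sum_{k=0}^{n-1}\frac{2^{-k}}{n-k}\delta_{2^k}$. Then $M(r)=V(r)=0$ and $M(2^n)>\frac12\log n$, so the third term is at least $2^{-n}$ at $t=\frac12\log n$. On the other hand $A\le2$ everywhere, and $A\le2/(n-j)$ on $(2^j,2^{j+1}]$ for $0\le j<n$. Hence for $t\ge2$ the second term is at most $\sum_{j=0}^{n-1}2^{-j}e^{-t(n-j)/2}\lesssim2^{-n}e^{-t/2}$. At any fixed positive multiple of $\log n$ this is $o(2^{-n})$.
\end{remark}

\begin{remark}
The estimates account for cancellations. For $Y=\int_0^T\sin B_t\,dt$ we have $m(dv)=2\sin v\,dv$ and $h(u)=-2u\cos u+O(1)$. The function $M$ is bounded, and $V(u)\lesssim u\asymp A(u)$ for $u\ge1$. So $\P(|Y|>t)\asymp\min(1,r/t)$ for all $r\ge1$ and $t>0$, whereas $\P(T>t)\asymp\min(1,r/\sqrt t)$.
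\end{remark}

\subsubsection{Application to Bessel processes}
The Bessel process of index $\nu$ has $S'(y)=y^{-2\nu-1}$ and $m_X(dy)=2y^{2\nu+1}dy$. We first check that Theorem \ref{thm:moments} contains the moment estimates of \cite{BL23}. The three cases distinguished there become one formula.

\begin{corollary}
Let $\nu>-1$, $0\le x_0<c$, $\alpha=x_0^2/c^2$ and $\rho=\min\{1,(\nu+2)(1-\alpha)\}$. Then
\begin{align*}
c^{-2}\|\tau^c\|_p&\asymp\frac{1-\alpha}{\nu+1}+\frac{p\,\rho^{1/p}}{(\nu+1)(\nu+2)},&&p\ge1,\\
c^{-2}\|\tau^c-\E\tau^c\|_p&\asymp\frac{\sqrt{p(1-\alpha)}}{(\nu+1)\sqrt{\nu+2}}+\frac{p\,\rho^{1/p}}{(\nu+1)(\nu+2)},&&p\ge2 .
\end{align*}
\end{corollary}

\begin{proof}
By scaling, let $c=1$. We may assume that $x_0>0$. Indeed, for the process started at $0$, the variable $\tau^1-\tau^x$ has the law of the hitting time from $x$, and it increases to $\tau^1$ as $x\downarrow0$. The mean and the variance are
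\[
\E\tau^1=\frac{1-\alpha}{2(\nu+1)},\qquad\Var\tau^1=\frac{1-\alpha^2}{4(\nu+1)^2(\nu+2)},
\]
see e.g.\ \cite{BL23}. Put $\eta=1/(\nu+2)$ and $D=\eta/(\nu+1)$. By \eqref{eq:meanvar} and Remark \ref{rem:hstar}, it suffices to show that $\|h^*(R)\|_p\asymp D\rho^{1/p}$.

At the point $u=u(y)=\int_y^1z^{-2\nu-1}dz$ the measure $m$ has density $2y^{4\nu+2}$, and $m((u,\infty))=y^{2\nu+2}/(\nu+1)$. The quantity $y^{2\nu+2}u(y)=\int_y^1(y/z)^{2\nu+2}z\,dz$ is at most $1/2$, and at most $1/(2\nu)$ if $\nu\ge1$. So $u\,m((u,\infty))\le3D/2$. Since $q(u)\le\int_0^u2z\,m((z,\infty))\,dz$, we get $h\le3D$.

For $1-\eta/2\le y\le1$ we have $y^{2\nu+1}\asymp1$, and so $u(y)\asymp1-y$. Put $u_1=u(1-\eta/2)\asymp\eta$. Then $\min(1,r/u_1)\asymp\rho$, and $h(u)\asymp u^2$ for $u\le u_1$. As $\eta^2\le D$, it follows that $h^*(u)\lesssim D\min(1,u/u_1)^2$ for all $u$. This proves the upper bound, because
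\[
\E\min(1,R/u_1)^{2p}\le\E\min(1,R/u_1)^2\le2\min(1,r/u_1).
\]

For the lower bound it is enough to find $u_2\asymp u_1$ with $h(u_2)\gtrsim D$, since then $\P(R\ge u_2)\asymp\rho$. If $\nu\ge-1/2$, then $D\le3\eta^2$, and $u_2=u_1$ will do. If $\nu<-1/2$, then $m$ is carried by $(0,1)$ and $u_1\asymp1$. Hence $h(1)\ge u_1^2\,m((u_1,\infty))\gtrsim D$, and we take $u_2=1$.
\end{proof}

Now let the process start above $c$. The spectrum is then continuous and Kent's series is not available. For $\nu<0$ the time $\tau^c$ is a.s.\ finite. For $\nu>0$, its law given $\tau^c<\infty$ is the law for the index $-\nu$, so it suffices to consider negative indices.

\begin{corollary}
Let $\nu=-\mu<-1$, $x_0>c>0$ and $\rho=1-(c/x_0)^{2\mu}$. For $1\le p<\mu$,
\begin{align*}
\|\tau^c\|_p&\asymp\frac{x_0^2-c^2}{\mu-1}+\frac{p\,x_0^2}{\mu^2}\Big(\frac{\mu\rho}{\mu-p}\Big)^{1/p},\\
\|\tau^c-\E\tau^c\|_p&\asymp\Big(\frac{p\,\rho^3(x_0^4-c^4)}{\mu^3}\Big)^{1/2}+\frac{p\,x_0^2}{\mu^2}\Big(\frac{\mu\rho}{\mu-p}\Big)^{1/p}.
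\end{align*}
\end{corollary}

\begin{proof}
Let $c=1$. We use the variable $w=2\mu u=y^{2\mu}-1$. Put $w_0=2\mu r$, so that $\rho=w_0/(1+w_0)$. The density of $m$ at $u$ is $2(1+w)^{1/\mu-2}$, and
\[
\E\tau^1=\int_0^rm((u,\infty))\,du=\frac{x_0^2-1}{2(\mu-1)}.
\]
The function $g(w)=(\frac w{1+w})^2(1+w)^{1/\mu}$ is increasing, and $g(w/2)\ge g(w)/8$. Therefore $h(u)\asymp h^*(u)\asymp g(w)/\mu^2$. It follows that $\mu^2H_p\asymp J^{1/p}$, where
\[
J=w_0\int_{w_0}^\infty\Big(\frac w{1+w}\Big)^{2p-2}(1+w)^{p/\mu-2}dw .
\]
Dropping the first factor of the integrand gives $J\le x_0^{2p}\mu\rho/(\mu-p)$. Integrating only over $w\ge1+2w_0$ shows that $J$ is at least $4^{-p}$ times this bound.

Next, with $x=\log(1+w)$ and $x_1=\log(1+w_0)$,
\[
\mu^4V(r)^2\asymp\int_0^{x_1}(1-e^{-x})^3e^{2x/\mu}dx\asymp\rho^3\int_0^{x_1}e^{2x/\mu}dx=\frac{\mu\rho^3}2(x_0^4-1).
\]
Here we used that $1-e^{-x}\le\rho$ on $[0,x_1]$ and $1-e^{-x}\ge\rho/2$ on $[x_1/2,x_1]$. It remains to apply \eqref{eq:meanvar} and \eqref{eq:central}.
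\end{proof}

\section{Estimates of left tails of hitting times}\label{sec:left}

In this section $m\ge0$. We first estimate the Laplace transforms of $Y$ and of $Y-\E Y$, and then convert these estimates into tail bounds. For $s>0$ put
\begin{gather*}
\Omega_s(u)=\inf_{d>0}\Big\{\frac1d+s\,m((u,u+d])\Big\},\\
N_1(s)=\int_0^r\Omega_s(u)\,du,\qquad N_2(s)=\int_0^\infty\min(u,r)\,\Omega_s(u)^2du .
\end{gather*}

\subsection{Two-sided bounds for the Laplace transform}
The pointwise bound \eqref{eq:weyl} below is a form of the classical estimate of the characteristic function of a Krein string, cf.\ \cite{KW82}.

\begin{lemma}\label{lem:laplace}
The function $\Phi(s)=-\log\E e^{-sY}$ satisfies $N_1/4\le\Phi\le N_1$. If $\E Y<\infty$, then $\Psi(s)=\log\E e^{-s(Y-\E Y)}$ satisfies $N_2/16\le\Psi\le N_2$.
\end{lemma}

\begin{proof}
Fix $s>0$, and let $\chi(z)$ be the value of $\E e^{-sY}$ for the starting point $z$. By Proposition \ref{prop:law}, $\chi(z)=\psi_s(z)\int_z^\infty\psi_s^{-2}$. As before, $\chi(0+)=1$ and $\chi''=s\chi\,m$. So $\chi$ is positive, convex and bounded, and hence non-increasing. Let $\chi'$ be its right derivative and put $\omega=-\chi'/\chi$. We claim that
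\begin{equation}\label{eq:weyl}
\Omega_s/4\le\omega\le\Omega_s .
\end{equation}
For every $d>0$,
\[
-\chi'(u)=s\int_{(u,u+d]}\chi\,dm-\chi'(u+d),\qquad0\le-\chi'(u+d)\le\chi(u)/d .
\]
This gives the upper bound. If $\omega(u)=0$, it also gives $m((u,\infty))=0$, and so $\Omega_s(u)=0$. Otherwise take $d=1/(2\omega(u))$. By convexity $\chi\ge\chi(u)/2$ on $(u,u+d]$, so $s\,m((u,u+d])\le2\omega(u)$ and $\Omega_s(u)\le4\omega(u)$. This proves \eqref{eq:weyl}. The first assertion follows, since $\Phi(s)=\int_0^r\omega$.

Suppose that $\E Y=\int_0^rm((u,\infty))\,du$ is finite. Then $\omega(u)\le s\,m((u,\infty))\to0$ as $u\to\infty$. From $d\omega=\omega^2du-s\,dm$ we get $s\,m((u,\infty))-\omega(u)=\int_u^\infty\omega^2$. Integration over $(0,r)$ yields
\[
\Psi(s)=s\,\E Y-\Phi(s)=\int_0^\infty\min(u,r)\,\omega(u)^2du ,
\]
and we apply \eqref{eq:weyl} again.
\end{proof}

\subsection{Upper and lower bounds for the left tails}
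Define
\[
I_1(t)=\sup_{s>0}\,(N_1(s)-st),\qquad I_2(t)=\sup_{s>0}\,(st-N_2(s)).
\]

\begin{theorem}\label{thm:left}
Let $m\ge0$ satisfy \eqref{eq:ass}. For all $r,t>0$,
\[
\tfrac12e^{-2I_1(t/4)}\le\P(Y\le t)\le e^{-I_1(4t)/4}.
\]
If $\E Y<\infty$, then also
\[
e^{-I_2(160t)}\lesssim\P(Y\le\E Y-t)\le e^{-I_2(t)} .
\]
\end{theorem}

\begin{proof}
Both upper bounds follow from Chernoff's bound and Lemma \ref{lem:laplace}.

Consider the first lower bound. For $t\ge2\E Y$ it follows from Markov's inequality, since $I_1\ge0$. Let $t<2\E Y$. The function $\Phi(s)/s$ is continuous and tends to $\E Y\in(0,\infty]$ as $s\to0$. If it always exceeds $t/2$, then $I_1(t/4)=\infty$ and there is nothing to prove. Otherwise choose $s$ with $st=2\Phi(s)$. As in \cite{BL23}, we use the inequality $\E e^{-sY}\le\P(Y\le t)+e^{-st}\P(Y>t)$. It gives
\[
\P(Y\le t)\ge\frac{e^{-\Phi(s)}-e^{-2\Phi(s)}}{1-e^{-2\Phi(s)}}\ge\frac12e^{-\Phi(s)} .
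\]
This suffices, because $I_1(t/4)\ge\Phi(s)-st/4=\Phi(s)/2$.

We turn to the second lower bound. The function $\Psi(s)/s$ is continuous and non-decreasing, and tends to $0$ as $s\to0$. If it stays below $2t$, then $N_2(s)\le32st$ for all $s$, and $I_2(160t)=\infty$. Otherwise choose $s$ with $\Psi(s)=2st$, and then $s'\ge s$ with $\Psi(s')=\max\{1,\Psi(s)\}$. Since $\Omega_{2s'}\le2\Omega_{s'}$, Lemma \ref{lem:laplace} gives $\Psi(2s')\le64\Psi(s')$.

Put $\xi=e^{-s'(Y-\E Y)}$. On the event $\{\xi\ge e^{-\Psi(s')/2}\E\xi\}$ we have $\E Y-Y\ge\Psi(s')/(2s')\ge t$. By the Paley--Zygmund inequality,
\[
\P(Y\le\E Y-t)\ge(1-e^{-1/2})^2e^{-\Psi(2s')}\gtrsim e^{-64\Psi(s)} .
\]
Finally, $I_2(160t)\ge160st-16\Psi(s)=64\Psi(s)$.
\end{proof}

\section{Application to exit times from intervals}\label{sec:exit}

Let $X$ be any regular diffusion without killing, recurrent or not. Let $c_1<x_0<c_2$ be points of its state space, and let $\zeta$ be the exit time from $(c_1,c_2)$. Put
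\[
\ell=S(c_2)-S(c_1),\qquad u_i(x)=|S(x)-S(c_i)|,\qquad\pi_i(x)=1-u_i(x)/\ell,\qquad i=1,2 .
\]
Let $m_i$ be the image of the measure $\pi_i^2\,m_X$ on $(c_1,c_2)$ under the map $u_i/\pi_i$, and let $r_i=u_i(x_0)/\pi_i(x_0)$. Denote by $M_i$, $V_i$, $H_{p,i}$ the numbers $M(r)$, $V(r)$, $H_p$ computed for $(m_i,r_i)$.

\begin{corollary}
Conditionally on exit at $c_i$, the time $\zeta$ has the law of $Y$ for the pair $(m_i,r_i)$, so Theorems \ref{thm:tails}, \ref{thm:moments} and \ref{thm:left} apply to it. In particular, for all $p\ge1$ and $b\in\R$,
\[
\|\zeta-b\|_p\asymp\sum_{i=1}^2\pi_i(x_0)^{1/p}\big(|M_i-b|+\sqrt p\,V_i+pH_{p,i}\big).
\]
\end{corollary}

\begin{proof}
The probability of exit at $c_i$ from $x$ is $\pi_i(x)$. The conditioned process is the Doob transform of $X$ by $\pi_i$, so it has scale measure $\pi_i^{-2}dS$ and speed measure $\pi_i^2\,m_X$. In this scale the distance from $x$ to $c_i$ equals $u_i(x)/\pi_i(x)$, which proves the first assertion. The second follows by applying \eqref{eq:momb} to the two conditional laws.
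\end{proof}

\end{document}
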